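# A SHORT PROOF OF GEOFFRION'S REDUCTION THEOREM FOR CONCAVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffrion's procedure replaces a strictly concave program with linear inequality constraints by subproblems with linear equality constraints. His theorem says that every unsuccessful subproblem points to a change of one index that brings the trial set closer to an optimal set. We prove this in its original generality, that is, whenever the solutions and multipliers named in its statement exist. Degeneracy and infeasible subproblems are allowed. The proof compares two objective values and then makes one substitution in the definition of a multiplier. The comparison also shows whether to add or to delete a constraint.

**1. Introduction.** Let $f$ be strictly concave on a convex set $X\subseteq E^n$, and let $g_i(x)=a_ix+b_i$ for $i$ in a finite set $M$. The problem is

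$$(\mathrm P)\qquad \text{Maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\quad i\in M,$$

and it is assumed to have an optimal solution $x^*$. Geoffrion [5] finds $x^*$ by trying subsets $S\subseteq M$ in

$$(\mathrm P_S)\qquad \text{Maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad g_i(x)=0,\quad i\in S.$$

An infeasible $(\mathrm P_S)$ is replaced, for a particular $j\in S$, by

$$(\mathrm L_S^j)\qquad \text{Maximize}_{x\in X}\ g_j(x)\quad\text{subject to}\quad g_i(x)=0,\quad i\in S-j.$$

As in [5], we suppose that (P) and the subproblems actually solved have optimal solutions and Lagrange multipliers (see §6.1). No differentiability, closedness or linear independence is assumed.

The proof in [5] treats feasible and infeasible trial sets by different arguments, the first of which passes through an additional program. We ask instead whether $x^*$ beats the solution of the subproblem *in the subproblem's own objective*. If it does, the multipliers of the subproblem name a constraint to delete. If it does not, the multipliers of (P) name a constraint to add. The two substitutions involved have precedents in [5] and in [1], [9]. The contribution here is to observe that, after this comparison, they prove the whole theorem.

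Section 2 recalls the procedure, and §3 gives the proof, which relies on no cited result. An example follows in §4 and the quadratic case in §5. The last section treats the assumptions and compares the proof with earlier ones.

**2. The reduction procedure.** Generation zero consists of any one set $S^0$ with $(\mathrm P_{S^0})$ feasible. Each trial set $S$ in the current generation is handled as follows.¹

*Step* 1. Solve $(\mathrm P_S)$ if it is feasible, and $(\mathrm L_S^j)$ otherwise. In both cases write $F$ for the objective ($f$ or $g_j$), $I$ for the set of equality indices ($S$ or $S-j$), $y$ for the solution found and $w$ for its multipliers. For a feasible $y$, the saddle point condition defining $w$ reads

$$F(x)+\sum_{i\in I}w_i\,g_i(x)\le F(y)\qquad\text{for all }x\in X.\tag{1}$$

(a) If $(\mathrm P_S)$ is feasible, put $x^S=y$ and
$$T_S=\{i\in I: w_i<0\}\cup\{i\in M-S: g_i(y)<0\}.$$

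(b) Otherwise put $T_S=\{i\in I: w_i<0\}$.

*Step* 2. Stop if $(\mathrm P_S)$ is feasible and $x^S=x^*$.

*Step* 3. Otherwise place $S\pm t$ in the next generation for each $t\in T_S$. Here $S\pm t$ is $S-t$ if $t\in S$, and $S\cup t$ if not.

It remains to specify $j$. When $(\mathrm P_S)$ is infeasible, let $Q$ be the latest predecessor of $S$ in its line of descent with $(\mathrm P_Q)$ feasible. Deletions preserve feasibility, so the move away from $Q$ added an index. That index is $j$. All later moves came from Step 1b and deleted indices other than $j$. Thus $j\in S$ and $S-j\subseteq Q$, and

$$x^Q\text{ is feasible in }(\mathrm L_S^j),\qquad g_j(x^Q)<0.\tag{2}$$

¹ These rules are restated from the text of [5] (§2, Lemma 2 and §4), without reference to its flow chart. The pair $(y,w)$ is called $(x^S,u^S)$ there at Step 1a, and $(\hat x^S,z^S)$ at Step 1b.

**3. Proof of convergence.** Let $B=\{i\in M:g_i(x^*)=0\}$. The pair $(x^*,u^*)$ is a saddle point for (P) when $u^*\ge0$, $u^*$ vanishes outside $B$, and $x^*$ maximizes $f+\sum_M u_i^*g_i$ over $X$. This function is strictly concave and so has no other maximizer:

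$$f(x)+\sum_{i\in M}u_i^*\,g_i(x)<f(x^*)\qquad\text{for all }x\in X,\ x\ne x^*.\tag{3}$$

A set $R$ is *optimal* if $\{i:u_i^*>0\}\subseteq R\subseteq B$ for some such $u^*$. Let $\mathcal O$ be the collection of optimal sets. The distance $d(S,R)$ is the size of the symmetric difference of $S$ and $R$, and $d(S,\mathcal O)$ is its minimum over $R\in\mathcal O$.

THEOREM (Geoffrion). *Under the assumptions of §1, let $S$ be any trial set of the procedure such that $(\mathrm P_S)$ is infeasible or $x^S\neq x^*$. Then $d(S\pm t,\mathcal O)=d(S,\mathcal O)-1$ for some $t\in T_S$.*

It follows that the procedure stops no later than generation $d^0=d(S^0,\mathcal O)$. Indeed, unless it has already stopped, that generation is the first to contain a set $R\in\mathcal O$. For this set $x^R=x^*$, because $x^*$ is feasible in $(\mathrm P_R)$ and the sum in (3), for the $u^*$ belonging to $R$, vanishes at every feasible point of $(\mathrm P_R)$.

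The theorem comes from the following more precise statement.

LEMMA. *Let $S$ be as in the theorem, and let $(x^*,u^*)$ be any saddle point for* (P).

(i) *If $F(y)<F(x^*)$, then $T_S$ contains an index $t\in S$ with $g_t(x^*)>0$.*

(ii) *If $F(y)\ge F(x^*)$, then $T_S$ contains an index $t\notin S$ with $u_t^*>0$.*

*Proof of the lemma.* (i) Put $x=x^*$ in (1):

$$\sum_{i\in I}w_i\,g_i(x^*)\le F(y)-F(x^*)<0.$$

Some term is negative. Since every $g_i(x^*)\ge0$, its index $t$ satisfies $w_t<0<g_t(x^*)$. Hence $t\in S$ and $t\in T_S$.

(ii) Here $(\mathrm P_S)$ must be feasible. Otherwise the affine function $F=g_j$ has no zero on the convex feasible region of $(\mathrm L_S^j)$, so by (2) it is negative throughout that region, and $F(y)<0\le F(x^*)$. Thus $F=f$ and $y=x^S\ne x^*$. Put $x=y$ in (3):

$$\sum_{i\in M}u_i^*\,g_i(y)<f(x^*)-f(y)\le0.$$

Some term is negative. Since every $u_i^*\ge0$, its index $t$ satisfies $g_t(y)<0<u_t^*$. Hence $t\notin S$ and $t\in T_S$. ∎

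*Proof of the theorem.* Take $R\in\mathcal O$ nearest to $S$, together with its $u^*$. The lemma gives $t\in T_S$ lying in $S-R$ in case (i) and in $R-S$ in case (ii). So $d(S\pm t,R)=d(S,\mathcal O)-1$. A change of one index cannot reduce the distance to $\mathcal O$ by more than one. ∎

**4. An example.** Take $X=E^1$, $f(x)=-x^2$, and

$$g_1(x)=x-2,\qquad g_2(x)=x-1,\qquad g_3(x)=3-x.$$

Then $x^*=2$, $u^*=(4,0,0)$, and $\{1\}$ is the only optimal set. The first two rows of the table follow the lemma from $S^0=\{2\}$, and the last two follow it from $S^0=\{3\}$.

| $S$ | $F$ | $y$ | $w$ | $F(y)$ | $F(x^*)$ | $T_S$ | Move given by the lemma |
|---|---|---|---|---|---|---|---|
| $\{2\}$ | $f$ | $1$ | $w_2=2$ | $-1$ | $-4$ | $\{1\}$ | (ii): add 1 |
| $\{1,2\}$ | $g_1$ | $1$ | $w_2=-1$ | $-1$ | $0$ | $\{2\}$ | (i): delete 2 |
| $\{3\}$ | $f$ | $3$ | $w_3=-6$ | $-9$ | $-4$ | $\{3\}$ | (i): delete 3 |
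| $\varnothing$ | $f$ | $0$ | none | $0$ | $-4$ | $\{1,2\}$ | (ii): add 1 |

Both paths reach $\{1\}$ in $d^0=2$ moves. The infeasible set $\{1,2\}$ and the feasible set $\{3\}$ lose an index for the same reason. In the last row, adding 2 would lead away from $\mathcal O$, so the theorem cannot hold for every $t\in T_S$.

**5. Application to quadratic programming.** If $S\subseteq B$, then $x^*$ is feasible in $(\mathrm P_S)$, so $f(x^S)\ge f(x^*)$. Only case (ii) can occur, and the index it adds again lies in $B$. From any $S^0\subseteq B$ it therefore suffices to add violated constraints and discard infeasible trial sets.

For a strictly concave quadratic $f$ on $E^n$ and $S^0=\varnothing$, this is the search of Theil and van de Panne [9]. Geoffrion showed that it needs no antidegeneracy assumption [5, §5]. Here that fact follows from part (ii) of the lemma alone.

**6. Discussion.**

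**6.1. The assumptions and two extensions.** In [5] the existence of multipliers is inferred from a saddle point theorem quoted without a constraint qualification. In this generality some qualification is needed. For $X=[0,1]$, $f(x)=\sqrt x$ and the single constraint $-x\ge0$, no $u$ gives $\sqrt x-ux\le0$ on all of $X$. We have therefore listed existence as an assumption. This does not narrow the theorem: $T_S$ is undefined without $w$, and $\mathcal O$ is empty without $u^*$.

The multipliers of (P) can nevertheless be dispensed with. Let $\mathcal O'$ consist of the sets $R\subseteq B$ such that $x^*$ stays optimal when only the inequalities indexed by $R$ are imposed. By (3), $\mathcal O\subseteq\mathcal O'$. Also $B\in\mathcal O'$ always. For if a better point of $X$ satisfied the inequalities in $B$, a short step from $x^*$ toward it would be feasible in (P) and would increase $f$.

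*The theorem holds with $\mathcal O'$ in place of $\mathcal O$, even if only the subproblems have multipliers.* Take $R\in\mathcal O'$ nearest to $S$. Case (i) did not use $u^*$. In case (ii) we have $y\ne x^*$ and $f(y)\ge f(x^*)$. By strict concavity, $x^*$ is the only maximizer under the inequalities in $R$. So $y$ violates one of them, and its index lies in $T_S\cap(R-S)$.

For $f$ concave but not strictly so, two modifications are stated without proof in [5, §6.1]. Step 1a also places in $T_S$ the indices $i\in S$ with $w_i=0$, and Step 2 stops when some optimal solution of $(\mathrm P_S)$ solves (P).

*With these modifications, and with solutions and multipliers assumed as in §1, the conclusion of the theorem holds at every trial set at which Step 2 does not stop.* Take a nearest optimal set $R$ and a saddle point $(x^*,u^*)$ defining it, and let $B$ refer to this $x^*$. Inequality (3) is now weak, which affects the proof only when $(\mathrm P_S)$ is feasible and $f(y)=f(x^*)$. In that event $S-B\neq\varnothing$, since otherwise $x^*$ would solve $(\mathrm P_S)$. By (1), $\sum_{S-B}w_ig_i(x^*)\le0$, so $w_t\le0$ for some $t\in S-B$. This $t$ lies in $T_S\cap(S-R)$.

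**6.2. Relation to earlier proofs.** For feasible trial sets, [5, Lemma 1] argues by contradiction. It builds a program with equalities on $S\cap R$ and inequalities on the symmetric difference, and transfers two saddle points to that program. It then appeals to the saddle point theorem and to uniqueness of the optimum. For infeasible trial sets, [5, Lemma 2] uses a separate chain of estimates, repeated along each run of infeasible sets.

The substitution of $x^*$ in part (i) is Geoffrion's: it is the essential step of that chain. Comparing $F(y)$ with $F(x^*)$ lets it serve for feasible trial sets as well. The additional program, the transfer of saddle points, the appeal to the saddle point theorem and the repetition are then unnecessary. The conclusion is also sharper, since the comparison determines a kind of move that succeeds, and a deleted index lies outside every optimal set.

The principle behind part (ii) is that a point other than the optimum, and at least as good, must violate one of the constraints that determine the optimum. It underlies the rules of Theil and van de Panne [9], which Boot [1] derived from the Kuhn-Tucker conditions. It is also central to Clarkson's algorithms [2].

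Related results give short pivot sequences for fully nondegenerate linear programs (Fukuda, Lüthi and Namiki [3]). Short paths to the solution likewise exist in the unique sink orientations arising from P-matrix complementarity problems (Stickney and Watson [8]) and from strictly convex programs over an orthant (Gärtner and Schurr [4]). In those settings every index set visited has a solution, so they do not directly cover Step 1b. Schmelzer and Stoll [7] explain how the P-matrix property is lost under general linear constraints. A randomized version of the present procedure is studied by Geoffrion in [6].
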